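\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Short Convergence Proofs for the SVD-Preconditioned\\ Gradient Descent Method and Its Adam Variant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper simplifies the convergence theory of the SVD-preconditioned gradient descent (SPGD) method of Chang, Hao and Liu. Their main theorem bounds the mean squared gradient along an Adam-type variant of the method. We prove this bound in a few lines, with a better rate, by summing its growth hypothesis over the coordinates. One constant in the original statement has to be corrected: we show by an example that the bound is false with the printed value, and we prove it with a smaller value than the original argument yields. The example also attains our bound. In addition, we give a short proof of the local linear convergence of SPGD. It needs only a $C^1$ residual and provides one neighborhood for all admissible step sizes.
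\end{abstract}

\section{Introduction}
Preconditioning is the standard remedy for the slow progress of gradient descent (GD) on ill-conditioned least-squares problems. One family of preconditioners raises the singular values of the Jacobian to a power, with the exponent $1$ giving GD and the exponent $-1$ giving the Gauss--Newton method~\cite{schnell}. The SPGD method of Chang, Hao and Liu~\cite{chl} corresponds to the exponent $0$. They prove that it converges linearly near a regular zero~\cite[Theorem~2]{chl}. Their main theorem~\cite[Theorem~3]{chl} is a global bound for its combination with AMSGrad~\cite{reddi}, a variant of Adam~\cite{adam}.

Global analyses of adaptive methods usually track the decrease of the objective. Zhou et al.~\cite{zhou} do so for AMSGrad along an auxiliary sequence that absorbs the momentum, under a growth condition on the cumulative gradients. Alacaoglu et al.~\cite{alacaoglu} dispense with the auxiliary sequence, and D\'efossez et al.~\cite{defossez} give a simplified analysis of Adam and AdaGrad. The proof in~\cite{chl}, which is the only one we know for the preconditioned algorithm, follows~\cite{zhou}. It splits a descent inequality into four terms and is supported by eight lemmas.

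Local analyses under a constant-rank condition usually rest on the geometry of a manifold. The proof in~\cite{chl} constructs a tubular neighborhood of the zero set in order to show that the residual almost lies in the range of the Jacobian. For Gauss--Newton and Levenberg--Marquardt type methods, Davis and Jiang~\cite[Lemma~2.2]{davis} and D\'iaz, Jiang and Labassi~\cite[Lemma~C.1]{diaz} had earlier obtained such estimates from the tangent spaces of the image manifold.

We show that both theorems need much less. The main observation is that the growth hypothesis of the global theorem already bounds the sum that appears in its conclusion. No descent estimate is required, and only a comparison of constants remains. For the local theorem, we use a single change of variables and an invariant neighborhood. The only outside results that we use are the inverse function theorem and the mean value inequality.

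Our global statement departs from the printed one in one respect. Two consecutive lines of the proof in~\cite{chl} each lose a factor, and the constant $R_3$ printed there is too small as a result. With that value the theorem is false in general. We prove the theorem with the factors restored, and we also give conditions under which the printed value remains valid.

Section~\ref{sec:spgd} recalls SPGD and treats local convergence. Section~\ref{sec:adam}, which can be read independently, proves the main theorem. Section~\ref{sec:example} contains the example, which is not used in either convergence proof, and Section~\ref{sec:conclusions} concludes.

\section{The SPGD method}\label{sec:spgd}
Given a residual $F:\mathbb{R}^m\to\mathbb{R}^n$ with Jacobian $J_F$, the problem is to minimize
\[
  f(\theta)=\tfrac12\|F(\theta)\|_2^2 .
\]

\subsection{The iteration}
Let $J_F(\theta_t)=U_t\Sigma_tV_t^{\top}$ be the compact singular value decomposition, so that $\Sigma_t$ contains the nonzero singular values. The SPGD iteration of~\cite{chl} with step size $\alpha>0$ is
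\begin{equation}\label{eq:spgd}
  \theta_{t+1}=\theta_t-\alpha V_tU_t^{\top}F(\theta_t).
\end{equation}

\subsection{Local convergence}
The following conditions are among the hypotheses of~\cite[Theorem~2]{chl}, whose proof also uses that $F$ is $C^2$.

\begin{assumption}\label{as:regular}
There are a point $\theta^*$ with $F(\theta^*)=0$ and an open neighborhood $W$ of $\theta^*$ on which
\begin{itemize}
  \item $F$ is $C^1$ and $J_F$ has constant rank $r$;
  \item the nonzero singular values of $J_F$ lie in $[\sigma_{\min},\sigma_{\max}]$, where $0<\sigma_{\min}\le\sigma_{\max}$.
\end{itemize}
\end{assumption}

Let $P^{\perp}(\theta)$ be the orthogonal projection onto $(\operatorname{range}J_F(\theta))^{\perp}$. We need one auxiliary fact, proved as Lemma~\ref{lem:range} in the Appendix: $\|P^{\perp}(\theta)F(\theta)\|_2=o(\|F(\theta)\|_2)$ as $\theta\to\theta^*$.

\begin{theorem}[Local linear convergence of SPGD]\label{thm:local}
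Let Assumption~\ref{as:regular} hold and let $0<c<\sigma_{\min}$. There is a neighborhood $\mathcal U\subset W$ of $\theta^*$ such that, for all $\theta_0\in\mathcal U$ and all $0<\alpha\le1/\sigma_{\max}$, the iterates~\eqref{eq:spgd} satisfy
\[
  f(\theta_t)\le(1-\alpha c)^{2t}f(\theta_0),\qquad\forall t\ge0 .
\]
\end{theorem}

\begin{proof}
Put $\eta=(\sigma_{\min}-c)/2$. By Lemma~\ref{lem:range} and the continuity of $J_F$, there is an open ball $\mathcal B\subset W$ with center $\theta^*$ and radius $\delta$ such that
\begin{equation}\label{eq:ball}
  \sigma_{\min}\|P^{\perp}(\theta)F(\theta)\|_2\le\eta\|F(\theta)\|_2,\qquad
  \|J_F(\theta)-J_F(\theta')\|_2\le\eta,\qquad\forall\theta,\theta'\in\mathcal B .
\end{equation}
Define
\[
  \mathcal U=\{\theta\in W:\ \|\theta-\theta^*\|_2+c^{-1}\|F(\theta)\|_2<\delta\}.
\]
Suppose that $\theta_t\in\mathcal U$, and write $F_t=F(\theta_t)$. The step has length at most $\alpha\|F_t\|_2\le c^{-1}\|F_t\|_2$, so $\theta_{t+1}\in\mathcal B$. The symmetric matrix $S=U_t\Sigma_tU_t^{\top}+\sigma_{\min}P^{\perp}(\theta_t)$ has its spectrum in $[\sigma_{\min},\sigma_{\max}]$. By~\eqref{eq:ball} and the mean value inequality,
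\[
  F_{t+1}=F_t-\alpha U_t\Sigma_tU_t^{\top}F_t+e
  =(I-\alpha S)F_t+\alpha\sigma_{\min}P^{\perp}(\theta_t)F_t+e,
  \qquad\|e\|_2\le\alpha\eta\|F_t\|_2 .
\]
Hence
\[
  \|F_{t+1}\|_2\le(1-\alpha\sigma_{\min}+2\alpha\eta)\|F_t\|_2=(1-\alpha c)\|F_t\|_2 .
\]
Thus $c^{-1}\|F\|_2$ decreases by at least $\alpha\|F_t\|_2$, while the distance to $\theta^*$ increases by at most this amount. It follows that $\theta_{t+1}\in\mathcal U$, so the contraction holds at every step.
\end{proof}

\begin{remark}
The choice $c=\sigma_{\min}/2$ implies $f(\theta_t)\le(1-\alpha\sigma_{\min}/2)^tf(\theta_0)$, which is the conclusion of~\cite[Theorem~2]{chl}. The set $\mathcal U$ encodes the usual summation of step lengths, as in~\cite{chl} and~\cite[Lemma~3.2]{davis}. It does not depend on $\alpha$, because both error terms above carry the factor $\alpha$.
\end{remark}

\section{SPGD in the Adam framework}\label{sec:adam}

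\subsection{The modified algorithm}
The direction in~\eqref{eq:spgd} equals $[(J_F^{\top}J_F)^{\dagger}]^{1/2}\nabla f$. The global theorem of~\cite{chl} concerns Algorithm~\ref{alg:adam}, which regularizes this preconditioner and passes the preconditioned gradient to AMSGrad. Squares and maxima of vectors are taken entrywise.

\begin{algorithm}[ht]
\caption{Modified SPGD-Adam algorithm of~\cite{chl}}\label{alg:adam}
\begin{algorithmic}[1]
\Require $\theta_1\in\mathbb{R}^m$; $\beta_1,\beta_2\in[0,1)$; $\alpha,\epsilon,\mu>0$; an exponent $p$
\State $m_0=v_0=\widehat v_0=0$
\For{$t=1,2,\ldots$}
  \State $g_t=\nabla f(\theta_t)$,\quad $B_t=(J_F^{\top}(\theta_t)J_F(\theta_t)+\mu I)^{-p}$,\quad $\lambda_t=B_tg_t$
  \State $m_t=\beta_1m_{t-1}+(1-\beta_1)\lambda_t$,\quad $v_t=\beta_2v_{t-1}+(1-\beta_2)\lambda_t^{\odot2}$,\quad $\widehat v_t=\max\{\widehat v_{t-1},v_t\}$
  \State $\theta_{t+1}=\theta_t-\alpha\operatorname{diag}(\widehat v_t+\epsilon)^{-1/2}m_t$
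\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions and constants}\label{sec:constants}
We keep the standing assumptions of~\cite{chl}.

\begin{assumption}\label{as:gradient}
The gradient $\nabla f$ is $L$-Lipschitz, and $\|\nabla f(\theta)\|_\infty\le M$ for all $\theta\in\mathbb{R}^m$.
\end{assumption}

\begin{assumption}\label{as:precond}
The matrices $B_t$ and $B_t^{-1}$ are bounded uniformly in $t$.
\end{assumption}

Let $C_2$ and $C_\infty$ be common bounds for all $B_t$ and $B_t^{-1}$ in the induced $2$-norm and $\infty$-norm. Let $C_2^{\mathrm{op}}$ and $C_{1,1}^{\mathrm{op}}$ be common bounds for the operator norms of $A\mapsto B_t^{\pm1}A$, where matrices $A$ carry the spectral norm and the entrywise $1$-norm, respectively. Each of these constants bounds both an operator and its inverse, so each is at least $1$. For $\beta_1<\sqrt{\beta_2}$, put
\begin{gather*}
  G=\sup_{\theta}\|\nabla f(\theta)\|_2\le\sqrt m\,M,\qquad b=\frac{\beta_1}{\sqrt{1-\beta_1}},\\
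  K=\frac{1}{2\sqrt{\epsilon}\,\sqrt{1-\beta_2}\,(1-\beta_1/\sqrt{\beta_2})},\qquad
  \Lambda=(C_2^{\mathrm{op}})^2\sqrt{C_\infty^2M^2+\epsilon}.
\end{gather*}
The four constants of~\cite[Theorem~3]{chl} are the nonnegative numbers
\begin{align*}
  R_1&=\bigl(f(\theta_1)-\inf f\bigr)\Lambda, &
  R_2&=mM\left[\frac{1}{\sqrt{1-\beta_2}}+\frac{\beta_1MC_{1,1}^{\mathrm{op}}}{(1-\beta_1)\sqrt\epsilon}\right]\Lambda,\\
  R_3&=\Gamma\,(1+C_2)\sqrt{mMC_2K}\,\Lambda, &
  R_4&=mMKLC_2\left[\frac{C_2\beta_1(2+\beta_1)}{2(1-\beta_1)}+\frac{\beta_1^2-\beta_1+1}{1-\beta_1}\right]\Lambda .
\end{align*}
The factor $\Gamma$ is the one that needs correcting. The printed value and the value that the argument of~\cite{chl} yields are, respectively,
\begin{equation}\label{eq:gamma}
  \Gamma_{\mathrm{printed}}=bM+1,\qquad \Gamma_{\mathrm{corrected}}=bG+G .
\end{equation}
The difference arises in the estimate of the term $I_{1,t}$ in~\cite[equations (39)--(41)]{chl}. Equation (39) contains the factor $G$. Equation (40) replaces it by $M$, which bounds only the $\infty$-norm of the gradient, and equation (41) omits it from the second of two sums. These two sums produce the two summands of $\Gamma$.

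\subsection{Convergence theorem}
Write $g_{1:T,i}=(g_{1,i},\ldots,g_{T,i})^{\top}$ for the history of the $i$th coordinate of the gradient.

\begin{theorem}[Global bound]\label{thm:global}
Let Assumptions~\ref{as:gradient} and~\ref{as:precond} hold, and let $\beta_1<\sqrt{\beta_2}$ and $0<s\le\frac12$. Suppose that Algorithm~\ref{alg:adam} produces gradients with $\|g_{1:T,i}\|_2\le MT^s$ for all $i$ and all $T\ge1$. Then
\begin{equation}\label{eq:sharp}
  \sum_{t=1}^T\|\nabla f(\theta_t)\|_2^2\le\min\{G^2T,\ mM^2T^{2s}\}\le\sqrt m\,GM\,T^{\frac12+s}.
\end{equation}
Consequently, for every $\Gamma\ge G/2$, in particular for $\Gamma=\Gamma_{\mathrm{corrected}}$, and for every $T\ge2$,
\begin{equation}\label{eq:main}
  \frac1{T-1}\sum_{t=2}^T\|\nabla f(\theta_t)\|_2^2
  \le\frac{R_1}{(T-1)\alpha}+\frac{R_2}{T-1}+R_3\frac{T^{\frac34+\frac s2}}{T-1}+R_4\frac{T^{\frac12+s}}{T-1}\,\alpha .
\end{equation}
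\end{theorem}

\begin{proof}
Since $g_t=\nabla f(\theta_t)$, exchanging the order of summation gives
\[
  \sum_{t=1}^T\|\nabla f(\theta_t)\|_2^2=\sum_{i=1}^m\|g_{1:T,i}\|_2^2\le mM^2T^{2s}.
\]
The sum is also at most $G^2T$, and hence at most the geometric mean of the two bounds. This is~\eqref{eq:sharp}. Next, $K\ge1/(2\sqrt\epsilon)$ and $\Lambda^2\ge M^2+\epsilon\ge2M\sqrt\epsilon$, so $K\Lambda^2\ge M$. As $C_2\ge1$ and $2\Gamma\ge G$,
\[
  R_3\ge2\Gamma\sqrt{mMK\Lambda^2}\ge\sqrt m\,GM .
\]
Finally, $\frac12+s\le\frac34+\frac s2$. Thus the third term on the right of~\eqref{eq:main} alone bounds the left side, and the other three terms are nonnegative.
\end{proof}

\begin{remark}[The printed constant]
Theorem~\ref{thm:global} gives~\eqref{eq:main} exactly as printed in~\cite{chl} whenever $G\le2(bM+1)$. This covers every case in which $\Gamma_{\mathrm{printed}}\ge\Gamma_{\mathrm{corrected}}$. More generally, the proof shows that $R_3\ge2\Gamma\sqrt m\,M$ for every $\Gamma\ge0$. By~\eqref{eq:sharp}, the printed inequality therefore holds as soon as $2(bM+1)\,T^{\frac14-\frac s2}\ge G$. If $s<\frac12$, this is the case for all large $T$.
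\end{remark}

\begin{remark}[Rates]
For $s<\frac12$ and fixed $\alpha$, the right side of~\eqref{eq:main} is of order $T^{-(1-2s)/4}$, whereas~\eqref{eq:sharp} gives the order $T^{-(1-2s)}$. For $s=\frac12$, the growth hypothesis follows from Assumption~\ref{as:gradient}, but the right side of~\eqref{eq:main} is then at least $R_3$ for every $\alpha$. The bound of~\cite{zhou} for AMSGrad without preconditioning has no such term. It gives convergence also for $s=\frac12$, and it does not follow from our argument.
\end{remark}

\section{An extremal example}\label{sec:example}
The vector $-B_tg_t$ is a descent direction, but it can lose this property when it is normalized entrywise. We use this to make the iterates slide along a level set of $f$. Related failures are known for sign descent, whose iterates can be confined to a line~\cite{karimireddy}, and for sign-compressed Muon on linear objectives~\cite{smirnova}. Here the preconditioner must also be realized by a residual. We arrange this by appending circular components to $F$, a device familiar from isometric embeddings~\cite{nash}. Below, $\mathbf 1$ denotes a vector of ones.

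\begin{proposition}\label{prop:example}
Let $\epsilon=\mu=1$, $p=\frac12$ and $\beta_1<\sqrt{\beta_2}$. For every $m$ divisible by $3$, there is a smooth $F:\mathbb{R}^m\to\mathbb{R}^{3m}$ with the following properties.
\begin{enumerate}
  \item[(i)] Assumptions~\ref{as:gradient} and~\ref{as:precond} hold with $M,L,C_2,C_\infty,C_2^{\mathrm{op}},C_{1,1}^{\mathrm{op}}$ independent of $m$ and $\alpha$.
  \item[(ii)] If $\theta_1=0$ and $0<\alpha\le(1-\beta_2)/M$, then $\nabla f(\theta_t)=M\mathbf 1$ for all $t\ge1$.
\end{enumerate}
Consequently, for $s=\frac12$, both inequalities in~\eqref{eq:sharp} are equalities, and~\eqref{eq:main} with $\Gamma=\Gamma_{\mathrm{printed}}$ fails for suitable $m$, $\alpha$ and $T$.
\end{proposition}

\begin{proof}
We begin with $m=3$.

\medskip\noindent\textbf{The preconditioner.}
Let $\lambda=(1/\sqrt3,\,-1/\sqrt{15},\,-1/\sqrt{15})^{\top}$. Then $\mathbf 1^{\top}\lambda>0$ and $\|\lambda\|_2^2=7/15$. Define
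\[
  H=M\left(I-\frac{\lambda\lambda^{\top}}{\lambda^{\top}\lambda}+\frac{\mathbf 1\mathbf 1^{\top}}{\mathbf 1^{\top}\lambda}\right),\qquad g=H\lambda=M\mathbf 1 .
\]
The matrix in parentheses is the BFGS update of the identity. It is positive definite, since its first two terms form the projection onto $\lambda^{\perp}$, and its last term is positive semidefinite and does not annihilate $\lambda$. Fix $M$ so large that $H\succeq2I$. Then
\[
  H^2-gg^{\top}=H(I-\lambda\lambda^{\top})H\succeq\tfrac{8}{15}H^2\succeq I,
\]
so the symmetric square root $Q=(H^2-gg^{\top}-I)^{1/2}$ exists.

\medskip\noindent\textbf{The residual.}
Take a smooth $\chi:\mathbb{R}\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put
\[
  h(u)=\int_0^u\chi(y)\,\mathrm dy,\qquad \rho=\sqrt{2h+6},\qquad \psi(u)=\int_0^u\sqrt{1-\rho'(y)^2}\,\mathrm dy .
\]
These functions are smooth, because $|h|\le2$ and $0\le\rho'=\chi/\rho\le1/\sqrt2$. With $u=g^{\top}\theta$ and $w=Q\theta$, define
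\[
  F(\theta)=\bigl(\rho(u),\,e^{\mathrm i\psi(u)},\,e^{\mathrm iw_1},\,e^{\mathrm iw_2},\,e^{\mathrm iw_3}\bigr)\in\mathbb{R}\times\mathbb{C}^4=\mathbb{R}^9 .
\]
Then
\[
  f=h(u)+5,\qquad \nabla f=\chi(u)\,g,\qquad J_F^{\top}J_F=(\rho'^2+\psi'^2)\,gg^{\top}+Q^2=H^2-I .
\]
Hence $B_t=H^{-1}$ for all $t$, and both assumptions hold.

\medskip\noindent\textbf{The trajectory.}
Let $u_t=g^{\top}\theta_t$, so that $u_1=0$. Suppose that $|u_k|\le1$ for all $k\le t$. For these $k$ we have $g_k=g$ and $\lambda_k=\lambda$, so $m_k=(1-\beta_1^k)\lambda$ and $\widehat v_k=v_k=(1-\beta_2^k)\lambda^{\odot2}$. The update rule gives
\[
  u_{k+1}-u_k=-\alpha M(1-\beta_1^k)\,\varphi(\beta_2^k),\qquad
  \varphi(y)=\frac1{\sqrt{4-y}}-\frac2{\sqrt{16-y}} .
\]
Since $\varphi(0)=0$ and $|\varphi'|\le1$ on $[0,1]$, we get $|u_{t+1}|\le\alpha M\sum_{k=1}^t\beta_2^k\le1$. This proves (ii) by induction.

\medskip\noindent\textbf{Higher dimensions.}
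For general $m$, apply $F$ to each of $m/3$ blocks of three coordinates and concatenate the results. The matrix $B_t$ is block diagonal with blocks $H^{-1}$, and the algorithm acts on each block separately. The constants in (i) are unchanged, and (ii) persists.

By (ii), the growth hypothesis holds with $s=\frac12$, and $G=\sqrt m\,M$. All three members of~\eqref{eq:sharp} therefore equal $mM^2T$. If~\eqref{eq:main} holds for all $T$ and all small $\alpha$, then letting $T\to\infty$ gives $mM^2\le R_3+\alpha R_4$, and letting $\alpha\to0$ gives $mM^2\le R_3$. For $\Gamma=\Gamma_{\mathrm{printed}}$, however, (i) shows that $R_3$ is a fixed multiple of $\sqrt m$. This is a contradiction for large $m$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}
The global bound of~\cite{chl}, with its constant $R_3$ corrected, follows from the growth hypothesis by an exchange of summations. Proposition~\ref{prop:example} shows that a correction is necessary. It also shows that no finer analysis of the iteration can establish convergence from Assumptions~\ref{as:gradient} and~\ref{as:precond} alone, however small the step size. The local theorem holds as stated in~\cite{chl}, and it extends to $C^1$ residuals and to every rate constant $c<\sigma_{\min}$.

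A natural next step is to find conditions on $F$, checkable before the algorithm is run, that imply the growth hypothesis with $s<\frac12$.

\begin{thebibliography}{99}

\bibitem{alacaoglu}
A.~Alacaoglu, Y.~Malitsky, P.~Mertikopoulos, and V.~Cevher.
A new regret analysis for Adam-type algorithms.
In \emph{International Conference on Machine Learning}, 2020. arXiv:2003.09729.

\bibitem{chl}
Z.~Chang, W.~Hao, and N.~Liu.
SVD-preconditioned gradient descent method for solving nonlinear least squares problems.
arXiv:2602.09057, 2026.

\bibitem{davis}
D.~Davis and T.~Jiang.
A linearly convergent Gauss--Newton subgradient method for ill-conditioned problems.
arXiv:2212.13278, 2022.

\bibitem{defossez}
A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier.
A simple convergence proof of Adam and Adagrad.
arXiv:2003.02395, 2020.

\bibitem{diaz}
M.~D\'iaz, L.~Jiang, and A.~G. Labassi.
Preconditioned subgradient method for composite optimization: overparameterization and fast convergence.
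arXiv:2509.11486, 2025.

\bibitem{karimireddy}
S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi.
Error feedback fixes SignSGD and other gradient compression schemes.
In \emph{International Conference on Machine Learning}, 2019. arXiv:1901.09847.

\bibitem{adam}
D.~P. Kingma and J.~Ba.
Adam: A method for stochastic optimization.
arXiv:1412.6980, 2014.

\bibitem{lee}
J.~M. Lee.
\emph{Introduction to Smooth Manifolds}.
Springer, 2nd edition, 2012.

\bibitem{nash}
J.~Nash.
$C^1$ isometric imbeddings.
\emph{Annals of Mathematics}, 60(3):383--396, 1954.

\bibitem{reddi}
S.~J. Reddi, S.~Kale, and S.~Kumar.
On the convergence of Adam and beyond.
In \emph{International Conference on Learning Representations}, 2018.

\bibitem{schnell}
P.~Schnell, P.~Holl, and N.~Thuerey.
Half-inverse gradients for physical deep learning.
In \emph{International Conference on Learning Representations}, 2022. arXiv:2203.10131.

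\bibitem{smirnova}
M.~Smirnova and A.~Kravatskiy.
Sign compression for Muon: SignMuon, MuonSign, and the limits of error feedback.
arXiv:2607.29674, 2026.

\bibitem{zhou}
D.~Zhou, J.~Chen, Y.~Cao, Z.~Yang, and Q.~Gu.
On the convergence of adaptive gradient methods for nonconvex optimization.
\emph{Transactions on Machine Learning Research}, 2024. arXiv:1808.05671.

\end{thebibliography}

\appendix
\section{A lemma for Section~\ref{sec:spgd}}
The estimate below is a $C^1$ form of the alignment property in~\cite{davis,diaz} and~\cite[Lemma~4]{chl}. The change of variables is the first step in the standard proof of the rank theorem~\cite[Theorem~4.12]{lee}.

\begin{lemma}\label{lem:range}
Under Assumption~\ref{as:regular}, for every $\eta>0$ we have $\|P^{\perp}(\theta)F(\theta)\|_2\le\eta\|F(\theta)\|_2$ for all $\theta$ sufficiently close to $\theta^*$.
\end{lemma}

\begin{proof}
Let $J_*=J_F(\theta^*)$ and let $\Pi=J_*^{\dagger}J_*$, an orthogonal projection of rank $r$. The map
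\[
  \Phi(\theta)=J_*^{\dagger}F(\theta)+(I-\Pi)(\theta-\theta^*)
\]
vanishes at $\theta^*$ and has derivative $I$ there. By the inverse function theorem, $E=F\circ\Phi^{-1}$ is defined and $C^1$ on a ball about $0$. For $x=\Phi(\theta)$, we have $E(x)=F(\theta)$, and $J_E(x)$ has the same range as $J_F(\theta)$.

Applying $\Pi$ to the definition of $\Phi$ gives $\Pi x=J_*^{\dagger}E(x)$, and hence $\Pi=J_*^{\dagger}J_E(x)$. Thus $\ker J_E(x)\subset\ker\Pi$. Both kernels have dimension $m-r$, so they coincide, and $J_E=J_E\Pi$ throughout the ball. Since $E(0)=0$,
\[
  E(x)-J_E(x)x=\int_0^1\bigl[J_E(\tau x)-J_E(x)\bigr]\Pi x\,\mathrm d\tau
  =\left(\int_0^1\bigl[J_E(\tau x)-J_E(x)\bigr]\mathrm d\tau\right)J_*^{\dagger}E(x).
\]
The projection $P^{\perp}(\theta)$ annihilates $J_E(x)x$, and the matrix in parentheses tends to $0$ as $x\to0$.
\end{proof}

\end{document}
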